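\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{One Coupling Suffices: An Elementary Proof of the CoreFlow Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wu, Zhu and Xie on the matrix generator \textit{CoreFlow} bounds its Wasserstein error by a subspace term, a flow term and a noise term. Their proof passes through continuity equations, a $\chi^2$ estimate and Talagrand's inequality. We give a short, self-contained proof that needs only the inequalities of Gr\"onwall and Cauchy--Schwarz and the Pythagorean theorem. We couple a data matrix with a generated matrix explicitly, and apply one stability inequality to two curves that start at the same point. This proves the theorem under the original assumptions, for every value of the velocity error $\varepsilon$, and with a smaller constant. It also shows that the three errors add in squares and that the flow term is of order $\varepsilon$ rather than $\varepsilon^{1/2}$.
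\end{abstract}

\section{Introduction}

Random matrices that lie near a common pair of row and column subspaces can be generated in few dimensions. CoreFlow \citep{wu2026coreflow} estimates the subspaces, compresses each matrix to a small core, and fits a flow to the cores. Its main guarantee \citep[Theorem~4.7]{wu2026coreflow} bounds the Wasserstein-2 distance between the data and the generated matrices. A velocity error $\varepsilon$ contributes $e^{L_v}\sqrt{2C_F\varepsilon}$ to this bound, where $L_v$ is a Lipschitz constant of the velocity and $C_F$ depends on regularity constants of the densities.

The original proof works with densities. It differentiates a $\chi^2$-divergence along two continuity equations, integrates by parts, and moves the resulting estimate through the flow by a change of variables. It then passes to relative entropy, transfers Talagrand's inequality from the Gaussian to the generated law using Gr\"onwall's inequality, and lifts an optimal coupling of cores to matrices by conditioning.

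Of these steps we keep only Gr\"onwall's inequality. It bounds the distance from any curve to a learned trajectory by an \emph{endpoint gap} plus a \emph{velocity defect}. Two curves start at each data core: its target trajectory and its learned trajectory. In our coupling the first has no endpoint gap, which gives the bound $e^{L_v}\varepsilon$. The second has no defect, which gives the bound $2e^{L_v}C_F$. The term $e^{L_v}\sqrt{2C_F\varepsilon}$ is the geometric mean of the two.

The \emph{contributions} of this note are: (i) \emph{An elementary proof at full strength.} We recover the theorem for all $\varepsilon>0$, including the explicit constant of the original proof. No result of \citep{wu2026coreflow} is used, and no density is differentiated in time or integrated by parts. (ii) \emph{A sharper bound from the same argument.} The errors add in squares, the flow term has the optimal order in $\varepsilon$, and the score and density-ratio assumptions are needed only to compare our constant with $C_F$.

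\subsection{Related Works}

\textit{Stability of flows.} The stability inequality is the classical ``fundamental lemma'' for differential equations; see \citet[Section~I.10]{hairer1993}. The bound obtained from our first curve is also known. Estimates linear in $\varepsilon$ appear in \citet[Proposition~3]{albergo2023} and, with the factor $e^{L_v}$ for differentiable fields, in \citet[Theorem~1]{benton2024}. \citet{gao2026} give a recent version under a one-sided Lipschitz condition. A linear estimate $e^{L_v}\varepsilon$ implies the CoreFlow flow term exactly when $\varepsilon\le 2C_F$. This is the range of practical interest, but it is not the whole theorem (Remark~\ref{rem:sharp}). The second curve and the comparison of constants are what we add to cover the rest.

\textit{Generation in a latent space.} \citet[Theorem~A.4]{korotin2021} and \citet[Theorem~4.1]{dao2023} bound a Wasserstein error by a reconstruction error and a latent error. For transport onto a linear subspace, the role of the orthogonal projection is described by \citet[Theorem~2.2]{castillon2009}. Our Pythagorean step is an instance of that idea. The division into subspace, core and noise errors is taken from \citep{wu2026coreflow}.

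\textit{Divergence bounds for flow matching.} The $\chi^2$ analysis in \citep{wu2026coreflow} builds on \citet{xu2024}. It yields a separate statement about densities \citep[Proposition~4.6]{wu2026coreflow}, which we neither use nor reprove. Two simple facts that we do use also occur in the original proof: the learned terminal density is at most a multiple of the Gaussian density, and the inverse flow is Lipschitz.

\section{Preliminaries}

\subsection{Neural ODEs and Gr\"onwall's inequality}

A velocity field $w:\R^d\times[0,1]\to\R^d$ that is Lipschitz in space defines trajectories by $\dot x(t)=w(x(t),t)$. As in \citep{wu2026coreflow}, the fields considered generate invertible flows on $[0,1]$, and trajectories are absolutely continuous. The \emph{density path} of $w$ is the family of laws of $x(t)$ for a given law of $x(0)$.

We use Gr\"onwall's inequality backward in time. If $\delta:[0,1]\to[0,\infty)$ is continuous and $a,\ell\ge0$, then
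\begin{equation}
\delta(t)\le a+\ell\int_t^1\delta(u)\,du\quad\text{for all }t
\qquad\Longrightarrow\qquad \delta(0)\le e^{\ell}a.
\label{eq:gronwall}
\end{equation}
Indeed, $g(t):=a+\ell\int_t^1\delta$ satisfies $g'\ge-\ell g$, so $\delta(0)\le g(0)\le e^{\ell}g(1)$.

\subsection{Angles on the Stiefel manifold}

Let $\mathrm{St}(m,R)$ be the set of $m\times R$ matrices with orthonormal columns. For $U,U_0\in\mathrm{St}(m,R)$, put $\sin\Theta(U,U_0):=\|(I-U_0U_0^\top)U\|_2$, where $\|\cdot\|_2$ is the spectral norm. With the square matrix $G=U^\top U_0$, we have
\begin{equation}
\sin^2\Theta(U,U_0)=\|I-GG^\top\|_2=1-\sigma_{\min}(G)^2.
\label{eq:angle}
\end{equation}

\section{Construction}

\subsection{Settings and Goal}

Let $p_M$ be a distribution on $\R^{m_1\times m_2}$. CoreFlow outputs factors $U^*\in\mathrm{St}(m_1,R)$ and $V^*\in\mathrm{St}(m_2,R)$ and a velocity field $\hat v$ on $\R^d$, where $d=R^2$. These are held fixed throughout, and expectations refer to a fresh sample $M\sim p_M$. Its core vector is $s=\mathrm{vec}(U^{*\top}MV^*)$, with law $p_s^*$.

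The target field $v$ and the learned field $\hat v$ have density paths $\rho_t$ and $\hat\rho_t$, both starting from $p_s^*$. The target path ends at $\rho_1=q:=\mathcal N(0,I_d)$. Let $\hat T$ be the time-one map of $\hat v$. The generated distribution $\hat p_M$ is the law of $U^*\mathrm{mat}(\hat T^{-1}(z))V^{*\top}$ for $z\sim q$.

\textbf{Goal.} We bound $W_2(\hat p_M,p_M)$, the infimum of $(\E\|M-\hat M\|_F^2)^{1/2}$ over couplings, by exhibiting one coupling.

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, $\mathrm{mat}$ is the inverse of $\mathrm{vec}$, and $q(x)=c_de^{-\|x\|^2/2}$ with $c_d=(2\pi)^{-d/2}$. We abbreviate $\alpha:=\sin\Theta(U^*,U_0)$ and $\beta:=\sin\Theta(V^*,V_0)$, where $U_0,V_0$ are the true factors of Assumption~\ref{as:data}.

\subsection{Stage I: an orthogonal projection}

Compressing a matrix and decoding it again gives the linear map
\[
\Pi X:=U^*U^{*\top}XV^*V^{*\top}.
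\]
It is idempotent and self-adjoint for the Frobenius inner product, so it is an orthogonal projection. The decoder $s\mapsto U^*\mathrm{mat}(s)V^{*\top}$ is an isometry onto its range.

\subsection{Stage II: forward by the target flow, back by the learned flow}

Let $x(t)$ be the trajectory of $v$ with $x(0)=s$, and set
\begin{equation}
z:=x(1),\qquad \hat s:=\hat T^{-1}(z),\qquad \hat M:=U^*\mathrm{mat}(\hat s)V^{*\top}.
\label{eq:coupling}
\end{equation}
Then $x(t)\sim\rho_t$ and $z\sim q$, so $\hat M\sim\hat p_M$. Thus $(M,\hat M)$ is a coupling of $p_M$ and $\hat p_M$.

\section{Theoretical Properties}

The two assumptions below restate Assumptions~4.1 and~4.5 of \citep{wu2026coreflow}. Each gives one proposition, and the theorem is the sum of the two estimates. All proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Data model]
\label{as:data}
We have $M=U_0S_0V_0^\top+E$, where
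(i) $U_0\in\mathrm{St}(m_1,R)$ and $V_0\in\mathrm{St}(m_2,R)$ are deterministic;
(ii) the random $R\times R$ matrix $S_0$ satisfies $\E\|S_0\|_F^2\le RC_S^2$;
(iii) $\E[E\mid S_0]=0$ and $\E\|E\|_2^2\le\tau^2$.
\end{assumption}

The original assumption also requires $\E[S_0S_0^\top]$ and $\E[S_0^\top S_0]$ to be positive definite, which is not needed here.

\begin{proposition}[Projection error]
\label{prop:projection}
Under Assumption~\ref{as:data},
\[
\E\|M-\Pi M\|_F^2\le RC_S^2(\alpha^2+\beta^2)+\min(m_1,m_2)\,\tau^2.
\]
\end{proposition}

\begin{assumption}[Flow regularity]
\label{as:flow}
For some positive $\varepsilon,L_v,C_1,L,C_2$ and all $t\in[0,1]$:
\textbf{(i)} $\int_0^1\!\int\|v(x,u)-\hat v(x,u)\|^2\rho_u(x)\,dx\,du\le\varepsilon^2$;
\textbf{(ii)} $v(\cdot,t)$ and $\hat v(\cdot,t)$ are $L_v$-Lipschitz;
\textbf{(iii)} $0<\rho_t(x),\hat\rho_t(x)\le C_1e^{-\|x\|^2/2}$;
\textbf{(iv)} $\|\nabla\log\rho_t(x)\|$ and $\|\nabla\log\hat\rho_t(x)\|$ are at most $L(1+\|x\|)$;
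\textbf{(v)} $\int(1+\|x\|)^2\rho_t(x)^3\hat\rho_t(x)^{-2}\,dx\le C_2$.
\end{assumption}

Define
\[
K:=C_1/c_d,\qquad C_*:=\sqrt{Kd},\qquad C_F:=4L\sqrt{C_2}\,K.
\]
The theorem in \citep{wu2026coreflow} is stated with a constant depending on $(C_1,C_2,L,d)$, and $C_F$ is the value its proof produces. Our constant is $C_*$.

\begin{proposition}[Core error]
\label{prop:core}
Under Assumption~\ref{as:flow}(i)--(iii), the coupling \eqref{eq:coupling} satisfies
\[
\E\|s-\hat s\|^2\le e^{2L_v}\min\{\varepsilon,2C_*\}^2.
\]
If (iv) and (v) also hold, then $C_*\le C_F/3$.
\end{proposition}

\begin{theorem}[End-to-end guarantee]
\label{thm:main}
Under Assumption~\ref{as:data} and Assumption~\ref{as:flow}(i)--(iii),
\begin{equation}
W_2^2(\hat p_M,p_M)\le RC_S^2(\alpha^2+\beta^2)+e^{2L_v}\min\{\varepsilon,2C_*\}^2+\min(m_1,m_2)\,\tau^2.
\label{eq:strong}
\end{equation}
In particular, under Assumptions~\ref{as:data} and~\ref{as:flow},
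\begin{equation}
W_2(\hat p_M,p_M)\le
\sqrt R\,C_S\bigl(\sin\Theta(U^*,U_0)+\sin\Theta(V^*,V_0)\bigr)
+e^{L_v}\sqrt{2C_F}\,\varepsilon^{1/2}
+\sqrt{\min(m_1,m_2)}\,\tau.
\label{eq:original}
\end{equation}
Inequality \eqref{eq:original} is Theorem~4.7 of \citep{wu2026coreflow}. It remains true with $C_*$ in place of $C_F$.
\end{theorem}

\begin{remark}[Which assumptions are used]
Conditions (iii)--(v) of Assumption~\ref{as:flow} enter only at $t=1$. Conditions (iv) and (v) serve only to prove $C_*\le C_F/3$. A reader content with some constant depending on $(C_1,d)$ may therefore skip the last paragraph of the proof of Proposition~\ref{prop:core}.
\end{remark}

\section{Conclusions}

The CoreFlow guarantee follows from one explicit coupling. Orthogonality separates the projection error from the core error. One Gr\"onwall estimate bounds the core error in two ways, and the original flow term dominates the geometric mean of the two bounds. Like the original theorem, our result assumes a velocity error $\varepsilon$ and exact integration of the ODE. It does not address training, discretization or missing entries.

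\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:projection}]
Put $A=U_0S_0V_0^\top$. By Pythagoras and \eqref{eq:angle},
\begin{align*}
\|A-\Pi A\|_F^2
&=\|S_0\|_F^2-\|(U^{*\top}U_0)\,S_0\,(V^{*\top}V_0)^\top\|_F^2\\
&\le\bigl(1-(1-\alpha^2)(1-\beta^2)\bigr)\|S_0\|_F^2
\le(\alpha^2+\beta^2)\|S_0\|_F^2.
\end{align*}
Also $\|E-\Pi E\|_F^2\le\|E\|_F^2\le\min(m_1,m_2)\|E\|_2^2$. Since $\E[E\mid S_0]=0$, the matrices $A-\Pi A$ and $E-\Pi E$ are orthogonal in $L^2$. Their sum is $M-\Pi M$, so taking expectations and adding the two bounds gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $y$ be the trajectory of $\hat v$ with $y(1)=z$, so that $y(0)=\hat s$. For any absolutely continuous curve $\gamma$ with $\gamma(0)=s$,
\[
\gamma(t)-y(t)=\gamma(1)-z-\int_t^1\bigl[\dot\gamma(u)-\hat v(\gamma(u),u)\bigr]du-\int_t^1\bigl[\hat v(\gamma(u),u)-\hat v(y(u),u)\bigr]du.
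\]
By (ii), the last integrand has norm at most $L_v\|\gamma(u)-y(u)\|$. Hence \eqref{eq:gronwall} gives
\begin{equation}
\|s-\hat s\|\le e^{L_v}\Bigl(\underbrace{\|\gamma(1)-z\|}_{\text{endpoint gap}}+\underbrace{\int_0^1\|\dot\gamma(t)-\hat v(\gamma(t),t)\|\,dt}_{\text{velocity defect}}\Bigr).
\label{eq:stability}
\end{equation}

\emph{Take $\gamma$ to be the trajectory of $v$ from $s$.} Then $\gamma=x$ and the gap is zero. Since $x(t)\sim\rho_t$, Cauchy--Schwarz in $t$ and (i) give
\[
\E\|s-\hat s\|^2\le e^{2L_v}\int_0^1\E\|v(x(t),t)-\hat v(x(t),t)\|^2\,dt\le e^{2L_v}\varepsilon^2.
\]

\emph{Take $\gamma$ to be the trajectory of $\hat v$ from $s$.} Then the defect is zero and $\gamma(1)\sim\hat\rho_1$. Condition (iii) says $\hat\rho_1\le Kq$, so $K\ge1$ and $\E\|\gamma(1)\|^2\le Kd$. Therefore
\[
\E\|s-\hat s\|^2\le e^{2L_v}\bigl(2\E\|\gamma(1)\|^2+2\E\|z\|^2\bigr)\le 4e^{2L_v}Kd=e^{2L_v}(2C_*)^2.
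\]
This proves the first claim.

To compare constants, note that (iv) for $\rho_1=q$ reads $\|\xi\|\le L(1+\|\xi\|)$ for all $\xi\in\R^d$, and that $\E\|z\|\ge d^{-1/2}\sum_j\E|z_j|=\sqrt{2d/\pi}$. Using in turn Cauchy--Schwarz with $\int\hat\rho_1=1$, the bound $1\le Kq/\hat\rho_1$, and (v) at $t=1$,
\[
\frac{2d}{\pi}\le\Bigl(\int\|\xi\|\,q\,d\xi\Bigr)^2
\le\int\|\xi\|^2\frac{q^2}{\hat\rho_1}\,d\xi
\le KL^2\int(1+\|\xi\|)^2\frac{q^3}{\hat\rho_1^{\,2}}\,d\xi\le KL^2C_2.
\]
Thus $C_*^2=Kd\le\frac{\pi}{2}K^2L^2C_2=\frac{\pi}{32}C_F^2\le C_F^2/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the coupling \eqref{eq:coupling}, the matrix $\Pi M-\hat M=U^*\mathrm{mat}(s-\hat s)V^{*\top}$ lies in the range of $\Pi$, and $M-\Pi M$ is orthogonal to that range. Hence
\[
W_2^2(\hat p_M,p_M)\le\E\|M-\hat M\|_F^2=\E\|M-\Pi M\|_F^2+\E\|s-\hat s\|^2.
\]
Propositions~\ref{prop:projection} and~\ref{prop:core} now give \eqref{eq:strong}. For \eqref{eq:original} and its version with $C_*$, use $\min\{\varepsilon,2C_*\}^2\le2C_*\varepsilon\le2C_F\varepsilon$ and the subadditivity of the square root.
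\end{proof}

\begin{remark}[The role of each curve]
\label{rem:sharp}
The following examples are not part of the proof. Let $U^*=U_0$, $V^*=V_0$, $E=0$ and $\mathrm{vec}(S_0)\sim q$. Put $\sigma_t^2=t^2+(1-t)^2$ and $v(x,t)=(2t-1)x/\sigma_t^2$. This is the flow-matching velocity of the linear interpolant. It is $1$-Lipschitz, and $\rho_t=\mathcal N(0,\sigma_t^2I_d)$.

\emph{The order $\varepsilon$ from the first curve is optimal.} Take $\hat v=v-ax$ with $0<a\le1/10$. Then $\hat\rho_t=\mathcal N(0,e^{-2at}\sigma_t^2I_d)$. All variances lie in $[1/3,1]$ and $e^{2at}\le e^{1/5}<3/2$, so (ii)--(v) hold with constants that depend only on $d$. Condition (i) holds with $\varepsilon=a\sqrt{2d/3}$. Since $\hat s\sim\mathcal N(0,e^{2a}I_d)$, we have $W_2(\hat p_M,p_M)=(e^a-1)\sqrt d\ge\varepsilon$.

\emph{A linear estimate alone does not give \eqref{eq:original}.} Take $\hat v=v+\sigma_tb$ with $b\in\R^d\setminus\{0\}$. Then $\hat T(x)=x+b$, so $W_2(\hat p_M,p_M)=\|b\|$, while (i) and (ii) hold with $\varepsilon=\sqrt{2/3}\,\|b\|$ and $L_v=1$. Letting $\|b\|\to\infty$ shows that (i) and (ii) imply no bound of order $\varepsilon^{1/2}$ valid for all $\varepsilon$. Some further hypothesis must be used, and the second curve is where we use (iii).
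\end{remark}

\end{document}
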